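# Error Bounds for Discretized Copositive Programs via Scaling of Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed, Dür and Still bounded the errors of three linear programming approximations of a copositive program. Under a primal and a dual constraint qualification, the error in the optimal value is $\mathcal O(d^2)$ for two of the schemes and $\mathcal O(d)$ for the third, where $d$ is the mesh size. At a maximizer of order $p\ge1$, the errors in the solutions are $\mathcal O(d^{2/p})$ and $\mathcal O(d^{1/p})$, respectively. We give a short, self-contained proof. Under the same assumptions and for small $d$, an approximate level set lies between two scaled copies of the exact one. Solvability, convergence and the error bounds all follow from this inclusion.

**Keywords** Copositive programming · Semi-infinite programming · Discretization method · Level set · Order of maximizer

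## 1 Introduction

A copositive program (CP) has one linear constraint for each point of the unit simplex. Several schemes replace these by finitely many. Bundfuss and Dür [2] obtain an outer and an inner approximation from a simplicial partition, and the scheme of [3, 4] obtains an inner approximation from a regular grid.

The main result of Ahmed, Dür and Still [1] gives the rates at which the values and maximizers of these three schemes converge (see the bounds following Lemma 5.1, together with Theorem 4.2 and Corollary 6.1 there). For rates in general semi-infinite programming (SIP) we refer to [5], and for regular grids also to [6].

The proof in [1] starts from a solution of the outer approximation and corrects it, by a separate computation for each target program. The resulting estimates depend on that solution. One must therefore first know that the approximate solutions exist and stay bounded. This is taken from the duality and convergence theory of SIP [7, 8].

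We start from the exact program instead. Along a ray from a strictly feasible point, the exact and the approximate constraint are both concave functions. Comparing them where the ray leaves the *exact* feasible set shows how much farther it can remain in the approximate one. Thus the discretization error is needed only on one fixed compact set, and boundedness of the approximate solutions becomes a conclusion. The proof uses no duality or convergence theorem, and its constants do not involve the approximate solutions.

The ingredients are known. Moving toward a strictly feasible point is a classical device [9], used also in [1] and, on a compact ground set, in [10, Proposition 2.4]. Renegar [11] studies conic programs along rays from such a point and measures errors relative to its objective value, as we do. The estimates for quadratic forms in Sect. 3 come from [1–4]. What we add is the two-sided inclusion of Lemma 4.1 and the shorter proof that results from it.

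Sections 2 and 3 introduce the program and the schemes. Section 4 proves the inclusion and the bounds for the values, and Sect. 5 derives the bounds for the maximizers. This completes the proof of the main result. Section 6 recovers the statements of [1] on these schemes that use only one constraint qualification.

## 2 Preliminaries

Let $c\in\mathbb R^n$, let $B,A_1,\dots,A_n$ be symmetric $m\times m$ matrices, and put $F(x):=B-\sum_i x_iA_i$. Vectors carry the Euclidean norm and matrices the Frobenius norm. With the unit simplex $Z:=\{z\in\mathbb R^m_+:\sum_i z_i=1\}$, the copositive program is

$$(P)\qquad \max\ c^Tx\quad\text{s.t.}\quad f(x):=\min_{z\in Z}z^TF(x)z\ \ge 0 .$$

As a minimum of affine functions, $f$ is concave. It is finite on $\mathbb R^n$, hence continuous. We write $v(\cdot)$ for the value of a program, $\mathcal S(\cdot)$ for its set of maximizers, and $\delta(x,S)$ for the distance from $x$ to a set $S$.

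Let $a(z):=(z^TA_1z,\dots,z^TA_nz)^T$, and let $M$ be the convex cone generated by $\{a(z):z\in Z\}$. The constraint qualifications of [1] are

$$(CQ_P):\ \ \sigma:=f(x_0)>0\ \text{ for some }x_0,\qquad\qquad (CQ_D):\ \ c\in\operatorname{int}M .$$

The second enters only through the following standard fact (cf. [12, Sect. 8]).

**Lemma 2.1** *Let $x_0$ be feasible for $(P)$. If $(CQ_D)$ holds, or if $\mathcal S(P)$ is nonempty and bounded, then the level set*

$$K:=\{x: f(x)\ge0,\ c^Tx\ge c^Tx_0\}$$

*is compact.*

*Proof* The set $K$ is closed. If it is unbounded, choose $x_k\in K$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to h$. Dividing the inequalities $c^Tx_k\ge c^Tx_0$ and $a(z)^Tx_k\le z^TBz$ by $\|x_k\|$ gives in the limit

$$c^Th\ge0,\qquad a(z)^Th\le0\quad\text{for all }z\in Z .$$

So $h$ has nonpositive inner product with all of $M$, while $h^T(c+sh)>0$ for every $s>0$. Hence $c\notin\operatorname{int}M$. Moreover, if $\bar x$ is a maximizer, then so is $\bar x+sh$ for every $s>0$. Thus neither assumption holds. ∎

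## 3 Discretization Schemes for CP

Partition $Z$ into finitely many simplices. Let $Z_d$ be the set of their vertices, and let $E_d$ be the set of pairs $(u,w)$ of vertices of a common simplex, with $u=w$ allowed. The mesh size is $d:=\max\{\|u-w\|:(u,w)\in E_d\}$. The two schemes of [2] are

$$(P_d)\qquad\max\ c^Tx\quad\text{s.t.}\quad f_d(x):=\min_{u\in Z_d}u^TF(x)u\ \ge0,$$

$$(\tilde P_d)\qquad\max\ c^Tx\quad\text{s.t.}\quad \tilde f_d(x):=\min_{(u,w)\in E_d}u^TF(x)w\ \ge0 .$$

For the third scheme, take an integer $r\ge2$, put $d:=\sqrt2/r$ as in [1], and let $Z_d^0:=\{w\in Z: rw\in\mathbb Z^m\}$. Writing $\operatorname{diag}F$ for the vector of diagonal entries of $F$, we consider

$$(\hat P_d)\qquad\max\ c^Tx\quad\text{s.t.}\quad \hat f_d(x):=\min_{w\in Z_d^0}\Big[w^TF(x)w-\tfrac1r\,w^T\operatorname{diag}F(x)\Big]\ge0 .$$

All three constraint functions are concave and continuous. The next lemma compares them with $f$. Part (a) restates [1, (10), (11)]. For part (b) we use the sampling argument of [13, 14].

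**Lemma 3.1** *For every $x$ we have:*

(a) $\ f_d(x)-\frac{d^2}2\|F(x)\|\le\tilde f_d(x)\le f(x)\le f_d(x)$.

(b) $\ f(x)-\frac1r\|F(x)\|\le\hat f_d(x)\le\big(1-\frac1r\big)f(x)$.

*Proof* Write $F=F(x)$.

(a) The first inequality holds because, for $(u,w)\in E_d$,

$$2u^TFw=u^TFu+w^TFw-(u-w)^TF(u-w)\ge2f_d(x)-d^2\|F\| .$$

Each $z\in Z$ is a convex combination $\sum_i\lambda_iu_i$ of the vertices of one simplex, so $z^TFz=\sum_{i,j}\lambda_i\lambda_ju_i^TFu_j\ge\tilde f_d(x)$. This is the second inequality. The third follows from $Z_d\subset Z$.

(b) The first inequality follows from $w^T\operatorname{diag}F\le\|\operatorname{diag}F\|\le\|F\|$ for $w\in Z$. For the second, fix $z\in Z$. Let $X_1,\dots,X_r$ be independent random vectors, each equal to the $i$th unit vector with probability $z_i$. Their average $w$ lies in $Z_d^0$, so

$$\hat f_d(x)\le w^TFw-\tfrac1r\,w^T\operatorname{diag}F=\frac1{r^2}\sum_{k\ne l}X_k^TFX_l .$$

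The right-hand side has expectation $(1-\frac1r)z^TFz$. ∎

From now on, $(Q)$ is any of the three schemes and $g$ is its constraint function. Put

$$\varepsilon:=d^2/2\ \text{ for }(P_d)\text{ and }(\tilde P_d),\qquad \varepsilon:=1/r=d/\sqrt2\ \text{ for }(\hat P_d).$$

The main proof uses only the following consequences of Lemma 3.1. The *outer* scheme $(P_d)$ satisfies

$$f(x)\le g(x)\le f(x)+\varepsilon\|F(x)\|, \tag{1}$$

and the *inner* schemes $(\tilde P_d)$ and $(\hat P_d)$ satisfy

$$g(x)\ge f(x)-\varepsilon\|F(x)\|,\qquad g(x)\ge0\ \Rightarrow\ f(x)\ge0 . \tag{2}$$

## 4 Error Bounds for the Values via Scaling

Let $(CQ_P)$ hold at $x_0$, and let the corresponding level set $K$ be compact. Define

$$L:=\max_{x\in K}\|F(x)\|,\qquad R:=\max_{x\in K}\|x-x_0\|,\qquad V:=v(P)-c^Tx_0 .$$

These constants depend only on $(P)$ and $x_0$. The scaling parameter and the level set of $(Q)$ are

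$$t:=\frac{\varepsilon L}{\sigma},\qquad K_Q:=\{x:g(x)\ge0,\ c^Tx\ge c^Tx_0\}.$$

Moving the origin to $x_0$ changes all values by the same constant. In the proofs of this section and the next, we therefore take $x_0=0$.

**Lemma 4.1** *Let $(CQ_P)$ hold at $x_0=0$, let $K$ be compact, and let $t<1$. Then:*

(a) $\ (1-t)K\subset K_Q\subset K$ *for the inner schemes.*

(b) $\ (1-t)K_Q\subset K\subset K_Q$ *for the outer scheme.*

*Proof* The right-hand inclusions follow directly from (2) and (1). We prove the left-hand ones.

(a) Let $x\in K$ and $y=(1-t)x$. Concavity gives $f(y)\ge t\sigma$, so $y\in K$. By (2), $g(y)\ge t\sigma-\varepsilon L=0$, so $y\in K_Q$.

(b) Let $x\in K_Q$, and suppose that $(1-t)x\notin K$. Then $f((1-t)x)<0<f(0)$, so $f(sx)=0$ for some $s\in(0,1-t)$. The point $sx$ lies in $K$. Hence (1) and the concavity of $g$ give

$$t\sigma=\varepsilon L\ \ge\ g(sx)\ \ge\ (1-s)g(0)+s\,g(x)\ \ge\ (1-s)\sigma\ >\ t\sigma,$$

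a contradiction. ∎

**Theorem 4.1** *Let $(CQ_P)$ hold. Assume also that $(CQ_D)$ holds or that $\mathcal S(P)$ is nonempty and bounded. For each scheme $(Q)$, let $d$ be so small that the corresponding $t$ is less than $1$. Then $\mathcal S(Q)$ is nonempty and compact, and*

$$
\begin{aligned}
0&\le v(P_d)-v(P)\le\frac{LV\,d^2}{2\sigma-Ld^2}=\mathcal O(d^2),\\[2pt]
0&\le v(P)-v(\tilde P_d)\le\frac{LV\,d^2}{2\sigma}=\mathcal O(d^2),\\[2pt]
0&\le v(P)-v(\hat P_d)\le\frac{LV\,d}{\sqrt2\,\sigma}=\mathcal O(d).
\end{aligned}
$$

*Moreover, any choice of $x_Q\in\mathcal S(Q)$ satisfies $\delta(x_Q,\mathcal S(P))\to0$ as $d\to0$.*

*Proof* By Lemmas 2.1 and 4.1, the closed set $K_Q$ is bounded and contains $0$. So $\mathcal S(Q)$ is the set of maximizers of $c^Tx$ on $K_Q$, which is nonempty and compact. Maximizing $c^Tx$ over the sets in Lemma 4.1 gives

$$(1-t)V\le v(Q)\le V\quad\text{(inner)},\qquad (1-t)\,v(Q)\le V\le v(Q)\quad\text{(outer)}.$$

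Inserting $t$ yields the three bounds.

Now put $y:=(1-t)x_Q$. In both cases $y\in K$ and $c^Ty\ge(1-t)^2V$. Hence

$$0\le v(P)-c^Ty\le2tV,\qquad \|x_Q-y\|\le\frac{tR}{1-t}. \tag{3}$$

As $d\to0$, the points $y$ stay in the compact set $K$, and by (3) all their accumulation points are maximizers of $(P)$. Thus $\delta(y,\mathcal S(P))\to0$. Since $\|x_Q-y\|\to0$, the same holds for $x_Q$. ∎

None of the three orders can be improved. We check this on a variant of [1, Example 5.1] (see also [14, Example 2]).

**Example 4.1** Maximize $x\in\mathbb R$ with

$$F(x)=\begin{pmatrix}1-x&-x\\-x&1-x\end{pmatrix}.$$

For $z_\alpha:=(\frac12+\alpha,\frac12-\alpha)^T$ we have $z_\alpha^TF(x)z_\beta=\frac12+2\alpha\beta-x$. So $f(x)=\frac12-x$ and $v(P)=\frac12$. Since $f(0)>0$ and $M=\mathbb R_+$, both constraint qualifications hold.

For odd $r\ge3$, divide $Z$ into $r$ segments of length $d=\sqrt2/r$. The vertices form the grid $Z_d^0$ and correspond to $\alpha=\pm\frac1{2r},\pm\frac3{2r},\dots,\pm\frac12$. Therefore

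$$f_d=f+\frac1{2r^2},\qquad \tilde f_d=f-\frac1{2r^2},\qquad \hat f_d=\Big(1-\frac1r\Big)\Big(f-\frac1{2r}\Big).$$

The three errors in Theorem 4.1 equal $d^2/4$, $d^2/4$ and $d/(2\sqrt2)$.

## 5 Error Bounds for the Maximizers

We call a feasible point $\bar x$ a *maximizer of order $p$* if, for some $\gamma>0$,

$$c^T\bar x-c^Tx\ge\gamma\|x-\bar x\|^p\quad\text{for all feasible $x$ near }\bar x . \tag{4}$$

The definition in [1] also asks that $p$ be minimal, which we do not need. Since the feasible set is convex, (4) implies $\mathcal S(P)=\{\bar x\}$.

**Corollary 5.1** *Assume $(CQ_P)$, and let $\bar x$ be a maximizer of order $p\ge1$. For small $d$, the programs $(P_d),(\tilde P_d),(\hat P_d)$ have maximizers, and any such maximizers $\bar x_d,\tilde x_d,\hat x_d$ satisfy*

$$\|\bar x_d-\bar x\|=\mathcal O(d^{2/p}),\qquad\|\tilde x_d-\bar x\|=\mathcal O(d^{2/p}),\qquad\|\hat x_d-\bar x\|=\mathcal O(d^{1/p}).$$

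*Proof* Theorem 4.1 applies, and the feasible points $y$ in its proof tend to $\bar x$. For small $d$ we may thus use (4) at $y$. Together with (3), this gives

$$\|x_Q-\bar x\|\le\Big(\frac{2tV}{\gamma}\Big)^{1/p}+\frac{tR}{1-t}=\mathcal O(\varepsilon^{1/p}).\qquad ∎$$

In Example 4.1 the maximizer has order $1$, and each program has its value as its maximizer. So these rates are attained for $p=1$.

## 6 Results Under a Single Constraint Qualification

The proof above is complete. The route taken in [1] passes through statements that need only one constraint qualification, and we now derive these too.

The first is [1, Theorem 4.1], quoted there from [7]. We prove it by the usual localization argument for convex problems.

**Proposition 6.1** *Assume that $(P)$ is feasible and that $(CQ_D)$ holds. Then $\mathcal S(P_d)$ is nonempty and compact for small $d$, and any $\bar x_d\in\mathcal S(P_d)$ satisfy $\delta(\bar x_d,\mathcal S(P))\to0$ as $d\to0$.*

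*Proof* By Lemma 2.1, $\mathcal S(P)$ is nonempty and compact. Fix $\rho>0$. The function $f$ is negative on the compact set

$$\Gamma:=\{x:c^Tx\ge v(P),\ \delta(x,\mathcal S(P))=\rho\}.$$

By (1), so is $f_d$ for all small $d$. The closed convex set $N:=\{x:f_d(x)\ge0,\ c^Tx\ge v(P)\}$ then contains $\mathcal S(P)$ and misses $\Gamma$. Being connected, it lies within distance $\rho$ of $\mathcal S(P)$, and so it is compact. Both claims follow, since $\mathcal S(P_d)$ is the set of maximizers of $c^Tx$ on $N$. ∎

The second is an a posteriori bound.

**Proposition 6.2** *Let $(CQ_P)$ hold at $x_0$, and let $x$ be feasible for $(P_d)$. Take $g,\alpha,\beta$ from one row of the table, where in the last row $(P_d)$ is formed with the grid $Z_d^0$.*

| $g$ | $\alpha$ | $\beta$ |
|---|---|---|
| $f$ | $\frac{d^2}2\lVert F(x)\rVert$ | $\sigma$ |
| $\tilde f_d$ | $\frac{d^2}2\lVert F(x)\rVert$ | $\sigma-\frac{d^2}2\lVert F(x_0)\rVert$ |
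| $\hat f_d$ | $\frac1r\lVert\operatorname{diag}F(x)\rVert$ | $\sigma-\frac1r\lVert\operatorname{diag}F(x_0)\rVert$ |

*Let $d$ be so small that $\beta>0$, and let $\alpha/(\alpha+\beta)\le\theta\le1$. Then $g(x+\theta(x_0-x))\ge0$. If $x\in\mathcal S(P_d)$, then also*

$$0\le v(P_d)-\sup\{c^Ty:g(y)\ge0\}\le\theta\,c^T(x-x_0).$$

*Proof* Lemma 3.1 and its proof give $g(x)\ge-\alpha$ and $g(x_0)\ge\beta$. By concavity,

$$g(x+\theta(x_0-x))\ge-(1-\theta)\alpha+\theta\beta\ge0 .$$

Evaluating the objective at this point gives the upper bound. The lower bound holds because every point with $g\ge0$ is feasible for $(P)$, and hence for $(P_d)$. ∎

The three rows contain [1, Lemmas 4.2 and 5.1], with thresholds for $\theta$ no larger than those given there. In particular, the orders in Theorem 4.1 persist if $(CQ_D)$ is replaced by the assumption that the programs $(P_d)$ have maximizers which stay bounded as $d\to0$. For the third order, $(P_d)$ is again formed with $Z_d^0$.

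## 7 Conclusions

Under $(CQ_P)$ and $(CQ_D)$, and for small mesh size, each of the three schemes changes the level set $K$ by at most a scaling about the strictly feasible point. The factor is $1+\mathcal O(d^2)$ for the schemes based on partitions and $1+\mathcal O(d)$ for the inner scheme based on the regular grid. This inclusion gives the solvability, convergence and error bounds of [1] together. Beyond the elementary estimates of Lemma 3.1, the proof needs only concavity, compactness and the intermediate value theorem.
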